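# Bounds on the advantage of smoothing over binning in information measures from limited samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before information can be estimated from $N$ trials, neuronal responses have to be regularized, by binning or by smoothing with a kernel. Either operation loses some information and leaves some sampling bias. We determine how much smoothing can gain, for arbitrary kernels and response spaces. Each kernel has an effective number of bins $k$, which appears in its leading bias term. For any fixed $\varepsilon>0$ we construct, from the kernel alone, a random binning of the recorded trials whose average information loss is at most $1+\varepsilon$ times that of the kernel, whatever the relation between stimuli and responses. For large $N/k$ it has on average $O\big(k\ln(N/k)/\ln\ln(N/k)\big)$ bins, and for $k\ge3$ this order is optimal in the worst case. We then compare the sum of loss and bias, given the recorded responses, when the trials are independent and the kernel does not use their stimulus labels. With $S$ stimuli, a random binning always comes within a factor $O(\ln SN)$ of the kernel, up to an additive $N^{-2}$. If $S$ is bounded and the posterior probabilities of the stimuli are bounded away from one, the factor improves to $O\big(\sqrt{\ln N/\ln\ln N}\big)$. An example with three stimuli shows that this last order cannot be improved.

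## 1. Introduction

An experimenter who measures the information in neuronal activity faces two systematic errors. A strong regularization of the responses destroys part of the information. A weak one lets chance coincidences in a small sample pass for information. Binning, convolution with a Gaussian (Optican and Richmond 1987) and probabilistic decoding (Hertz *et al* 1992) strike this balance in different ways.

Panzeri and Treves (1996) calculated the leading bias for each of these regularizations. From simulations of single Poisson neurons they concluded that smoothing costs more than it saves, and recommended simple binning. Their evidence concerns one kernel and one-dimensional responses. It leaves open whether a better kernel, perhaps on the high-dimensional responses of a population, could do far better than any binning.

We show that the possible gain is at most logarithmic. Any kernel can be converted into a binning of the recorded trials, without looking at the stimuli, with almost the same loss and not many more bins than the kernel effectively uses. We find the exact order of the number of bins needed, and we show that the gain from smoothing, although small, is unbounded.

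## 2. Information measures from regularized samples

On trial $j=1,\dots,N$ one of $S\ge2$ stimuli, $s_j$, is presented and a response $r_j$ is recorded. The responses may lie in any space. We take the pairs $(s_j,r_j)$ to be independent and work conditionally on the responses. The $s_j$ are then independent, with unknown *posteriors* $\eta_j(s)=p(s|r_j)$, which we leave arbitrary. Averages over the $s_j$ are written $\langle\cdot\rangle$, and information is measured in nats.

A *kernel* assigns to each trial a probability density $K(y|j)$, with respect to a $\sigma$-finite measure $\mathrm dy$ on some space of outputs. It may depend on all the responses, but not on the $s_j$. This covers convolutions, with or without discretization, and decoders trained on separate data. A *binning* $\Pi$ is a partition of the trials into $|\Pi|$ non-empty bins. It is regarded as the kernel that reports the bin.

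Let $X$ be a uniformly chosen trial and $Y$ its output. Put

$$q(y)=\frac1N\sum_jK(y|j),\qquad L_y(j)=\frac{K(y|j)}{q(y)},\qquad \nu_y(j)=\frac{L_y(j)}N,\qquad \kappa_y=\frac1N\sum_jL_y(j)^2 .$$

Outputs with $q(y)=0$ are discarded. Thus $\nu_y$ is the law of $X$ given $Y=y$, and $1\le\kappa_y\le N$. The *effective number of bins* is

$$k=\int q(y)\kappa_y\,\mathrm dy=\int\frac{\sum_jK(y|j)^2}{\sum_jK(y|j)}\,\mathrm dy . \tag{1}$$

For a binning, $k=|\Pi|$. When stimuli and responses are independent, the leading bias in equation (16) of Panzeri and Treves (1996), evaluated on the recorded responses, is $(S-1)(k-1)/2N$.

For $a,b\ge0$ let $D(a,b)=a\ln(a/b)-a+b$. For a non-negative function $f$ of the trial, write $f_y=\sum_j\nu_y(j)f(j)$ and

$$\ell_K(f)=\mathbb E\,D\big(f(X),f_Y\big). \tag{2}$$

With $f(j)=\eta_j(s)$, this is the conditional information about stimulus $s$ that the kernel destroys, weighted by the probability of $s$. The sum over $s$, written $\ell_K$, is the *loss* of mutual information.

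The mutual information is the stimulus entropy minus the equivocation. The first term does not involve the regularization, so we measure errors on the second. Let $H$ denote entropy, and put

$$\eta_y(s)=\sum_j\nu_y(j)\eta_j(s),\qquad \hat\eta_y(s)=\sum_j\nu_y(j)\mathbf 1\{s_j=s\}.$$

The true, regularized and raw equivocations are

$$H_0=\frac1N\sum_jH(\eta_j),\qquad H_K=\int q\,H(\eta_y)\,\mathrm dy,\qquad \hat H_K=\int q\,H(\hat\eta_y)\,\mathrm dy .$$

Then $\ell_K=H_K-H_0$, and the exact limited sampling *bias* is

$$\beta_K=H_K-\langle\hat H_K\rangle=\sum_s\int q(y)\,\big\langle D(\hat\eta_y(s),\eta_y(s))\big\rangle\,\mathrm dy . \tag{3}$$

Both are non-negative. We call $\mathcal E_K=\ell_K+\beta_K$ the *combined error*. The two errors act in opposite directions, but we give no credit for their accidental cancellation.

Earlier work bears on the comparison in several ways. The bias of binned estimates has been studied since Miller (1955); see Paninski (2003). Goldfeld *et al* (2020) bound the bias of smoothed estimates by a $\chi^2$ information, whose empirical value is $k-1$. Bhatt *et al* (2021) and Tegmark and Wu (2020) ask how much information a given number of bins can retain when the posteriors are known. The experimenter, however, does not know them.

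A general way to turn a kernel into a random binning without knowing the posteriors is correlated sampling (Broder 1997, Kleinberg and Tardos 2002, Li and El Gamal 2018). It reproduces the kernel exactly, and so loses no further information. But any random binning from which the kernel can be reproduced has on average at least $\int\max_jK(y|j)\,\mathrm dy$ bins, which can greatly exceed $k$. For example,

$$K(y|j)=a\mathbf 1\{y=j\}+(1-a)/N,\qquad y=1,\dots,N,$$

has $k=1+(N-1)a^2$, whereas exact reproduction needs $aN\ge\sqrt{(k-1)N}$ bins.

The rounding of linear programs for facility location and clustering (Makarychev *et al* 2016, An *et al* 2017) also counts clusters through this maximum. Moreover, it treats distances or squared distances, and the loss (2) is neither. The count (1) is instead the trace used in the relaxation of Peng and Wei (2007).

The closest precedent we know for our first result concerns one special kernel. Independent bit flips on a binary cube retain no more information than observing a suitable random subset of the coordinates (Samorodnitsky 2016), and that random binning has exactly $k$ bins on average.

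## 3. The information loss

We state the results here and prove them in the appendices. The letters $C$ and $c_0$ denote positive absolute constants, and $\mathbb E$ includes the average over a random binning. We use the increasing function

$$\Lambda(t)=\frac{\mathrm e+t}{\ln(\mathrm e+t)},\qquad t\ge0 .$$

### 3.1. Replacing a kernel by bins

**Theorem 1.** *For every kernel $K$ on $N$ trials and every $\varepsilon>0$ there is a random binning $\Pi$, whose law depends only on $K$ and $\varepsilon$, such that*

$$\mathbb E\,\ell_\Pi(f)\le(1+\varepsilon)\,\ell_K(f)\qquad\text{for every }f\ge0, \tag{4}$$

$$\mathbb E|\Pi|\le Ck\left[\varepsilon^{-48}+\Lambda\!\left(\frac{\ln(N/k)}{1+\varepsilon}\right)\right]. \tag{5}$$

The same random binning thus serves for the mutual information and for the conditional information about each stimulus. The bound does not involve the number of stimuli or the dimension of the responses, and (4) has no additive term. The theorem applies to any soft clustering of $N$ objects.

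The construction has two stages. The first (appendix A) forms on average at most $16k$ bins, and comes within a constant factor of the kernel for squared error. The second (appendix B) applies correlated sampling. It keeps the well-populated cells, and pools the others only when they lie near the same first-stage bin and have comparable likelihood ratios. The logarithm in (5) counts the ranges of likelihood ratio that must be kept apart.

### 3.2. The number of bins cannot be reduced

**Theorem 2.** *Let $3\le k\le N$ and $\varepsilon\ge0$. There are a kernel on $N$ trials with effective number of bins at most $k$, and posteriors on a finite set of stimuli, with the following property. Every random binning with $\mathbb E\ell_\Pi\le(1+\varepsilon)\ell_K$, even one chosen with knowledge of the posteriors, satisfies*

$$\mathbb E|\Pi|\ge c_0\,k\,\Lambda\!\left(\frac{\ln(N/k)}{1+\varepsilon}\right). \tag{6}$$

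The right-hand side of (5) increases with $k$. Hence, for $\varepsilon$ bounded away from zero, (5) and (6) determine the worst-case number of bins up to constants, jointly in $N$, $k$ and $\varepsilon$. In particular, knowing the posteriors does not improve its order.

## 4. The combined error

### 4.1. Arbitrary experiments

The number of bins controls the bias through $\beta_\Pi\le(S-1)|\Pi|/N$ (appendix C). The true bias can be much smaller, because each stimulus may reach only a few bins. This is why Panzeri and Treves count relevant bins separately for each stimulus. A fair comparison must therefore use the actual bias of the kernel.

**Theorem 3.** *For every kernel $K$ on $N$ trials there is a random binning $\Pi_0$, whose law depends only on $K$, such that $\mathbb E|\Pi_0|\le16k$ and, for every $S\ge2$ and all posteriors,*

$$\mathbb E\,\mathcal E_{\Pi_0}\le C\ln(SN)\,\mathcal E_K+N^{-2}. \tag{7}$$

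### 4.2. Few stimuli and ambiguous responses

When the stimuli are few and no response identifies one almost certainly, we can find the exact order of the largest possible gain.

**Theorem 4.** *(i) Let $\Pi$ be the binning of theorem 1 with $\varepsilon=\sqrt{\Lambda(\ln N)}$. If $\eta_j(s)\le1-\delta$ for all $j$ and $s$, where $\delta>0$, then*

$$\mathbb E\,\mathcal E_\Pi\le C\,\frac S\delta\,\sqrt{\Lambda(\ln N)}\;\mathcal E_K . \tag{8}$$

*(ii) For all sufficiently large $N$ there are a kernel and posteriors, with $S=3$ and $\delta=1/2$, for which $\mathcal E_K>0$ and every binning has*

$$\mathcal E_\Pi\ge c_0\sqrt{\Lambda(\ln N)}\;\mathcal E_K .$$

In the example behind (ii), a rare stimulus has posterior probabilities spread over many orders of magnitude. A binning must spend a bin on each order that it resolves. The kernel keeps them all apart at a small fraction of an effective bin each, by mixing in a little of many uninformative trials.

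## 5. How best to regularize?

The results can also be read without conditioning on the responses. Suppose that the trials are identically distributed and that the kernel is a fixed function of the response. Let $I$ be the true information and $\tilde I$ the regularized information that unlimited data would give. Estimate $I$ by $\hat I_\Pi$, the known stimulus entropy minus $\hat H_\Pi$, with $\Pi$ from theorem 1. Averaging over everything gives

$$-(1+\varepsilon)(I-\tilde I)\;\le\;\mathbb E\hat I_\Pi-I\;\le\;\frac{(S-1)\,\mathbb E|\Pi|}{N}. \tag{9}$$

Indeed, $\mathbb E\hat I_\Pi-I=\mathbb E\beta_\Pi-\mathbb E\ell_\Pi$. Replacing $\eta_y$ by the population posterior $p(\cdot|y)$ can only increase (2), by (A1) below, so $\mathbb E\ell_K\le I-\tilde I$. Equation (9) now follows from (4) and the bound on $\beta_\Pi$ in section 4.1.

Binning is therefore an almost sufficient class of regularizations. This does not mean that a fixed grid is always adequate, since our bins inherit their geometry from the kernel. The choice of which responses to treat as similar can matter greatly. Once it is made, the choice between soft and hard assignment changes the combined error only by the factors in (7) and (8).

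## 6. Conclusions

The recommendation to bin, originally based on simulations of single neurons, holds up to logarithmic factors for all the kernels and experiments of section 2. Those factors cannot be removed altogether.

The constructions are explicit, but their constants are large and we have not optimized them. The comparison concerns the systematic errors of raw estimates, and its bias statements do not cover designs with a fixed number of trials per stimulus. Two questions remain open. One is whether (4) can hold with $\varepsilon=0$ and only polylogarithmically more than $k$ bins. The other is the best factor in (7), which theorem 4 bounds from below.

## Appendix A.

We first collect some elementary facts. For a non-negative random variable $Z$ and a constant $b\ge0$,

$$\mathbb ED(Z,b)=\mathbb ED(Z,\mathbb EZ)+D(\mathbb EZ,b). \tag{A1}$$

For $a,b'\ge0$, $b>0$ and real $x$,

$$(\sqrt a-\sqrt b)^2\le D(a,b)\le\big(3+\ln^+(a/b)\big)(\sqrt a-\sqrt b)^2, \tag{A2}$$

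$$ax\le D(a,b)+b(\mathrm e^x-1),\qquad D(a,b+b')\le D(a,b)+b',\qquad D(a,b)\le\frac{(a-b)^2}b. \tag{A3}$$

For (A2), put $r=\sqrt{a/b}$ and use $1-1/r\le\ln r\le r-1$. When $r\ge1$, first write $r^2=(r-1)^2+(2r-1)$ in the term $2r^2\ln r$. The first inequality in (A3) is $D(a,b\mathrm e^x)\ge0$, and the others are immediate.

Write $\|Z\|=(\mathbb EZ^2)^{1/2}$. Let $\zeta_y$ be the largest number such that $\nu_y\{L_y\ge\zeta_y\}\ge1/8$. Then $\nu_y\{L_y>\zeta_y\}<1/8$. Also $\zeta_y\le8\kappa_y$, because $\kappa_y$ is the mean of $L_y$ under $\nu_y$.

**Lemma A.** *There is a random binning $\Pi_0$, with an output attached to each bin, whose law depends only on $K$ and which has the following properties. Write $y^*(j)$ for the output attached to the bin of trial $j$.*

*(a) For every measurable set $\mathcal B$ of outputs, the mean number of bins with attached output in $\mathcal B$ is at most $2\int_{\mathcal B}q\,\zeta_y\,\mathrm dy$. In particular, $\mathbb E|\Pi_0|\le16k$.*

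*(b) For all real functions $F$ of the trial and $G$ of the output, with $X$ independent of the binning,*

$$\|F(X)-G(y^*(X))\|\le36\,\|F(X)-G(Y)\| .$$

*Proof. Step 1: removing the peaks of the kernel.* Call a pair $(j,y)$ *heavy* if $L_y(j)>\zeta_y$. Call a trial *good* if its output forms a heavy pair with it with probability at most $1/2$. Starting from $X_0=X$, run the following walk.

- If $X_m$ is good, draw $Y_m$ from $K(\cdot|X_m)$ conditioned on the pair not being heavy. Put $Y'=Y_m$ and stop.
- Otherwise, draw $Y_m$ conditioned on the pair being heavy, and then draw $X_{m+1}$ from $\nu_{Y_m}$.

Suppose the walk reaches step $m$ at any given trial with probability at most $4^{-m}/N$, as is true for $m=0$. Either conditioning at most doubles the density. So the possibly defective law of $(X_m,Y_m)$ is at most $2\cdot4^{-m}$ times that of $(X,Y)$. The walk continues only from heavy pairs, which carry less than $1/8$ of each $\nu_y$. Hence the law of $(X_{m+1},Y_m)$ is at most $4^{-m-1}$ times that of $(X,Y)$. This proves the supposition by induction, and shows that the walk stops.

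Telescoping along the walk and using Minkowski's inequality, we obtain

$$\|F(X)-G(Y')\|\le\sum_{m\ge0}\big(\sqrt2\,2^{-m}+2^{-m-1}\big)\|F(X)-G(Y)\|\le4\|F(X)-G(Y)\|. \tag{A4}$$

Let $K'(y|j)$ be the density of $Y'$ given $X=j$. It is a mixture of the conditioned densities of good trials, so

$$K'(y|j)\le2q(y)\zeta_y. \tag{A5}$$

*Step 2: forming the bins.* This step is the exponential-clock rounding of An *et al* (2017). We include the analysis in the form we need.

For a non-empty set $A$ of trials, let $\mu(A)$ be the $\mathrm dy\,\mathrm du$ measure of the pairs $(y,u)$, $u>0$, for which $\{j:K'(y|j)>u\}=A$. Discard the sets with $\mu(A)=0$. For each remaining $A$, independently draw such a pair from the normalized measure, and call its first component $y_A$. For every $j$ we have $\sum_{A\ni j}\mu(A)=1$, and

$$\frac1N\sum_A\mu(A)\sum_{j\in A}\mathbb E\big(F(j)-G(y_A)\big)^2=\|F(X)-G(Y')\|^2. \tag{A6}$$

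Independently, give each set an exponential clock of rate $\mu(A)$, and put the trials in uniformly random order. Each trial points to the earliest set that contains it. Each set points to its first trial.

Along a path of arrows, neither the trials nor the sets ever become later. Every path therefore ends in a trial and a set $A$ that point to each other. Group the trials by this final pair, and attach $y_A$ to the resulting bin.

A set $A$ belongs to such a pair with probability $\sum_{j\in A}\mu(A)/|A|=\mu(A)$. The mean number of bins with attached output in $\mathcal B$ is thus $\int_{\mathcal B}\max_jK'(y|j)\,\mathrm dy$, and (A5) gives (a).

For (b), suppose that the path from $X$ begins with distinct vertices $j_0,A_0,\dots,j_m,A_m$. This has two consequences.

First, for $i<m$, the trial $j_{i+1}$ is the first in $A_0\cup\dots\cup A_i$ and lies outside $A_0\cup\dots\cup A_{i-1}$. Exposing these nested unions from the largest down shows that the probability of this is at most $\prod_{i<m}|A_i|^{-1}$.

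Second, for $i\le m$, the set $A_i$ is the earliest in the family $\mathcal S_i$ of sets meeting $\{j_0,\dots,j_i\}$, and lies outside $\mathcal S_{i-1}$. By memorylessness of the clocks, this has probability $\prod_{i\le m}\mu(A_i)/\mu(\mathcal S_i)$.

Put $\omega(j,j')=\sum_{A\ni j,j'}\mu(A)$. Then $\mu(\mathcal S_i)\ge1$, and $\mu(\mathcal S_i)\ge2-\omega(j_{i-1},j_i)$ for $i\ge1$. The path therefore has probability at most

$$\frac1N\prod_{i=0}^m\mu(A_i)\prod_{i=0}^{m-1}\frac1{|A_i|}\prod_{i=2}^m\frac{\mathbf 1\{j_i\notin A_{i-2}\}}{2-\omega(j_{i-1},j_i)} .$$

Sum successively over $j_0,A_0,j_1,\dots,A_{m-1}$. Each sum over $j_i\in A_i$ cancels $|A_i|^{-1}$. For $i\le m-2$, the sum over $A_i\ni j_{i+1}$ gives $(1-\omega)/(2-\omega)\le1/2$, where $\omega=\omega(j_{i+1},j_{i+2})$. The last sum is at most 1.

So the edge $(j_m,A_m)$ equals a given $(j,A)$ with probability at most $2^{-(m-1)_+}\mu(A)/N$. The same bound holds for the next edge $(j_{m+1},A_m)$, when $j_{m+1}$ is new, because the extra factor $|A_m|^{-1}$ is cancelled by the sum over $j_m$. Telescoping and using (A6), we get

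$$\|F(X)-G(y^*(X))\|\le2\sum_{m\ge0}2^{-(m-1)_+/2}\,\|F(X)-G(Y')\|\le9\,\|F(X)-G(Y')\| .$$

Together with (A4), this proves (b). ∎

## Appendix B.

We prove theorem 1. Let $\theta>0$ and $J>1$ be parameters, chosen at the end, and put

$$\gamma=\min(\theta,1),\qquad\alpha=\frac1{1+\theta},\qquad B=J^{1+\theta},\qquad M=J^2\gamma^{-12}.$$

The divergence $D$ has no triangle inequality. The following lemma takes its place.

**Lemma B.** *For $a,b,c\ge0$, $0<v\le1$ and $\phi=(\sqrt a-\sqrt c)^2$,*

$$D(a,c+v\phi)\le(1+\theta)D(a,b)+v\phi+14(1+\theta)\gamma^{-2}v^{-\alpha}(\sqrt b-\sqrt c)^2 .$$

*Proof.* The case $b=0$ is immediate. Otherwise put $x=\ln(b/c)$ and $h^2=(\sqrt b-\sqrt c)^2=b(1-\mathrm e^{-x/2})^2$.

Suppose first that $x\le\gamma$. Then $bx^2\le7h^2$, and $D(b,c)\le4h^2$ by (A2). Apply the first inequality of (A3) to $x/\gamma$, and use $\mathrm e^z-1\le z+z^2$ for $z\le1$. This gives

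$$D(a,c)=D(a,b)+ax-b+c\le(1+\gamma)D(a,b)+D(b,c)+bx^2/\gamma .$$

The claim follows because $D(a,c+v\phi)\le D(a,c)+v\phi$.

Now suppose that $x>\gamma$. Then $c\le b\le7h^2/\gamma^2$. Since $c+v\phi\ge v(c+\phi)\ge va/2$, we have

$$D(a,c+v\phi)\le a\ln(2/v)+c+v\phi .$$

Applying (A3) to $\alpha\ln(2/v)$ gives

$$a\ln(2/v)+c\le(1+\theta)\big[D(a,b)+2v^{-\alpha}b\big],$$

which proves the claim. ∎

*The construction.* Draw $\Pi_0$ from lemma A. Consider marks $\xi=(y,u,z)$, where $0<u<\max_jL_y(j)$ and $z$ is a trial, with the finite measure

$$\pi(\mathrm d\xi)=q(y)\,\mathrm dy\,\mathrm du\,\nu_y(z).$$

To each mark associate

$$A_\xi=\{j:L_y(j)>u\},\qquad p_\xi=|A_\xi|/N,\qquad\lambda_\xi=M\max(u,\kappa_y,k),\qquad w_\xi=\lambda_\xi p_\xi .$$

Independently of $\Pi_0$, draw a Poisson process of points $(\xi,\tau)$, $\tau>0$, with intensity $\pi(\mathrm d\xi)\,\mathrm d\tau$. Assign each trial to the earliest point whose set contains it, as in correlated sampling.

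From now on $(\xi,\tau)$ denotes the point assigned to $X$. For each $j$, the marks with $j\in A_\xi$ have total measure 1. This gives the following facts.

- The time $\tau$ is a unit exponential variable, independent of $(X,\xi)$.
- The mark has law $p_\xi\,\pi(\mathrm d\xi)$. Given the mark, $X$ is uniform on $A_\xi$.
- Both $(X,y)$ and $(z,y)$ have the law of $(X,Y)$.
- Given $(y,z)$, the variable $u$ has density $p_\xi$ and mean $\kappa_y/2$.

In particular, $\mathbb E\lambda_\xi\le\frac52Mk$.

A point with $w_\xi\ge1$ and $\tau\le M$ gets a bin to itself. All other points are *pooled*, as follows. Divide the marks into groups $\mathcal G$, according to the $\Pi_0$-bin of $z$ and the integer $i\ge0$ for which

$$\lambda_{\mathcal G}:=MkB^i\le\lambda_\xi<B\lambda_{\mathcal G}.$$

Put $Q_{\mathcal G}=\int_{\mathcal G}p_\xi\,\pi(\mathrm d\xi)$ and $R_{\mathcal G}=\lceil\lambda_{\mathcal G}Q_{\mathcal G}\rceil$. Give each pooled point of the group one of $R_{\mathcal G}$ colours, uniformly and independently. Pooled points with the same group and colour share a bin. Each trial goes to the bin of its point, and this defines $\Pi$.

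*The number of bins.* The mean number of unpooled points is at most

$$M\int w_\xi\,\pi(\mathrm d\xi)=M\,\mathbb E\lambda_\xi .$$

The number of pooled bins is at most $\mathbb E\lambda_\xi$ plus the number of groups. Since $Mk\le\lambda_\xi\le MN$, lemma A(a) gives

$$\mathbb E|\Pi|\le5M^2k+16k\left(1+\frac{\ln(N/k)}{(1+\theta)\ln J}\right). \tag{B1}$$

*The loss.* Fix $f\ge0$ and write $\ell=\ell_K(f)$. To each mark attach the numbers

$$a=\text{mean of }f\text{ on }A_\xi,\qquad b=f_y,\qquad c=f_{y^*(z)},\qquad\phi=(\sqrt a-\sqrt c)^2 .$$

By (A1), $\ell=\ell_0+\ell_1$, where $\ell_0=\mathbb ED(f(X),a)$ and $\ell_1=\mathbb ED(a,b)$. Apply lemma A(b) with $F=\sqrt f$ and $G(y)=\sqrt{f_y}$. With (A2) and the triangle inequality, it gives

$$\|\sqrt b-\sqrt c\|\le37\sqrt\ell,\qquad\mathbb E\phi\le38^2\,\ell. \tag{B2}$$

By (A1), replacing the mean of $f$ in each bin by any reference value can only increase the loss. For an unpooled point, take the reference value $a$. On a pooled bin $c$ is constant, and we take

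$$c+\sum_{\text{points of the bin}}v\phi,\qquad v=\frac\gamma B\min(1,w_\xi)\,\mathrm e^{-\tau}.$$

By (A3), the cost for $X$ in a pooled bin is at most $D(f(X),c+v\phi)$, evaluated at its own point, plus the sum of $v\phi$ over the other points of the bin.

Condition on $\Pi_0$, on $X$, and on the point and colour of $X$. The other points then form a Poisson process with intensity no larger than the original. On the group $\mathcal G$ we have $v\le\gamma\lambda_{\mathcal G}p_\xi\mathrm e^{-\tau}$. The other points therefore contribute on average at most

$$\frac{\gamma\lambda_{\mathcal G}}{R_{\mathcal G}}\int_{\mathcal G}\phi\,p_\xi\,\pi(\mathrm d\xi)\le\frac\gamma{Q_{\mathcal G}}\int_{\mathcal G}\phi\,p_\xi\,\pi(\mathrm d\xi).$$

The mark of $X$ lies in $\mathcal G$ with probability $Q_{\mathcal G}$, so the total contribution of the other points is at most $\gamma\mathbb E\phi$.

For the point of $X$ itself, use (A1), lemma B and $v\le\gamma$. Altogether,

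$$\mathbb E\ell_\Pi(f)\le\ell_0+(1+\theta)\ell_1+2\gamma\,\mathbb E\phi+14(1+\theta)\gamma^{-2}\,\mathbb E\big[v^{-\alpha}(\sqrt b-\sqrt c)^2;\ \text{pooled}\big]. \tag{B3}$$

To bound the last term, condition on $(y,z,\Pi_0)$, which fixes $b$ and $c$. Put $\bar\alpha=1-\alpha\ge\gamma/2$, $\lambda'=M\max(u,\kappa_y)$ and $w'=\lambda'p_\xi\le w_\xi$. Since $p_\xi\le\kappa_y/u^2$, we have $w'\le M\kappa_y/u$ for $u>\kappa_y$. Therefore

$$\mathbb E\big[w_\xi^{-\alpha};\,w_\xi<1\,\big|\,y,z\big]\le\int\min(1,w')^{\bar\alpha}\,\frac{\mathrm du}{\lambda'}\le\frac{1+\ln M+1/\bar\alpha}M\le\frac3{\bar\alpha\sqrt M}.$$

Also $\mathbb E\,\mathrm e^{\alpha\tau}=1/\bar\alpha$ and $\mathbb E[\mathrm e^{\alpha\tau};\tau>M]\le1/(\bar\alpha^2M)$. A pooled point has either $w_\xi<1$, or $w_\xi\ge1$ and $\tau>M$. Hence

$$\mathbb E\big[v^{-\alpha};\ \text{pooled}\,\big|\,y,z,\Pi_0\big]\le\left(\frac B\gamma\right)^{\alpha}\frac4{\bar\alpha^2\sqrt M}\le\frac{16J}{\gamma^3\sqrt M}=16\gamma^3 .$$

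Substitute this and (B2) into (B3), and use $(1+\theta)\gamma\le2\theta$. The result is

$$\mathbb E\ell_\Pi(f)\le(1+10^6\theta)\,\ell .$$

Finally, choose $\theta=10^{-6}\varepsilon$ and $J=(\mathrm e+t)^{1/16}$, where $t=\ln(N/k)/(1+\varepsilon)$. This gives (4). Since

$$M^2\le J^8+\gamma^{-48},\qquad J^8=\sqrt{\mathrm e+t}\le\Lambda(t),$$

equation (B1) gives (5). ∎

## Appendix C.

We prove theorems 3 and 4(i).

*The bias of a binning.* For a given bin and stimulus, let $Z$ count the trials of the bin on which that stimulus was presented. Let $m$ be its mean and $\sigma\le m$ its variance. Then $N\beta_\Pi$ is the sum of $\langle D(Z,m)\rangle$ over bins and stimuli. Terms with $m=0$ vanish. For the others, Jensen's inequality under the size-biased law of $Z$ gives

$$\langle D(Z,m)\rangle\le m\ln(1+\sigma/m^2)\le\sigma/m. \tag{C1}$$

In a bin of $n$ trials, $\sigma/m\le1-m/n$. Summing over stimuli and bins yields $\beta_\Pi\le(S-1)|\Pi|/N$.

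*Proof of theorem 4(i).* By Pinsker's inequality, the Kullback–Leibler divergence between two probability vectors is at least their squared Euclidean distance. Hence

$$\beta_K\ge\int q(y)\sum_j\nu_y(j)^2\Big(1-\sum_s\eta_j(s)^2\Big)\mathrm dy\ge\frac{\delta k}N. \tag{C2}$$

With $\varepsilon=\sqrt{\Lambda(\ln N)}$, the bracket in (5) is at most $C\varepsilon$. So $\mathbb E\ell_\Pi\le2\varepsilon\ell_K$, and

$$\mathbb E\beta_\Pi\le C\varepsilon Sk/N\le C\varepsilon(S/\delta)\beta_K. \qquad ∎$$

*Proof of theorem 3.* We use the binning $\Pi_0$ of lemma A.

*Step 1: the loss.* Within a bin, $f(j)$ is at most $N$ times the bin mean $\bar f$. The mean of $(\sqrt{f}-\sqrt{\bar f})^2$ over the bin is at most twice the variance of $\sqrt f$ there. Thus (A2) and lemma A(b) give

$$\mathbb E\ell_{\Pi_0}\le2\cdot36^2\,(3+\ln N)\,\ell_K .$$

*Step 2: reducing the bias to a count.* If $m\ge1/2$, then (C1) is at most $2\min(1,\sigma)$. If $m<1/2$, then $m\le2\sigma$ and $\sigma<1$, and (C1) is at most

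$$m\ln(1+1/m)\le m\ln(1+SN^2)+\frac1{SN^2}.$$

Put $g_j(s)=\eta_j(s)(1-\eta_j(s))$. Summing over bins and stimuli gives

$$\beta_{\Pi_0}\le\frac{2\ln(1+SN^2)}N\sum_s\sum_{A\in\Pi_0}\min\Big(1,\sum_{j\in A}g_j(s)\Big)+N^{-2}. \tag{C3}$$

*Step 3: passing from bins to outputs.* Define

$$\bar g_y(s)=\eta_y(s)(1-\eta_y(s)),\qquad d_y(s)=\sum_j\nu_y(j)\Big(\sqrt{g_j(s)}-\sqrt{\bar g_y(s)}\Big)^2 .$$

Let $h$ be the Euclidean distance between the vectors $\sqrt{\eta_j}$ and $\sqrt{\eta_y}$. Deleting coordinate $s$ from both shows that $\sqrt{1-\eta_j(s)}$ and $\sqrt{1-\eta_y(s)}$ differ by at most $h$. So

$$\Big|\sqrt{g_j(s)}-\sqrt{\bar g_y(s)}\Big|\le\Big|\sqrt{\eta_j(s)}-\sqrt{\eta_y(s)}\Big|+h\sqrt{\eta_y(s)} .$$

The squares of these quantities sum over $s$ to at most $4h^2$. By (A2),

$$\sum_s\int q\,d_y(s)\,\mathrm dy\le4\ell_K. \tag{C4}$$

Fix $s$ and suppress it. Put $\rho_y=\zeta_y/N$ and $\mathcal B=\{y:\rho_y\le\bar g_y\}$. In (C3), bound by 1 the term of each bin whose attached output lies in $\mathcal B$. In the other bins use

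$$g_j\le2\bar g_{y^*(j)}+2\Big(\sqrt{g_j}-\sqrt{\bar g_{y^*(j)}}\Big)^2 .$$

Apply lemma A(a) to $\mathcal B$. Apply lemma A(b) twice, with $(F,G)=(0,\sqrt{\bar g}\,\mathbf 1_{\mathcal B^c})$ and with $(F,G)=(\sqrt g,\sqrt{\bar g})$. This gives

$$\frac1N\,\mathbb E\sum_{A\in\Pi_0}\min\Big(1,\sum_{j\in A}g_j\Big)\le C\int q\,\big[\min(\rho_y,\bar g_y)+d_y\big]\,\mathrm dy. \tag{C5}$$

*Step 4: a lower bound for the bias of the kernel.* Fix $y$ and $s$, and put $b_y(s)=\langle D(\hat\eta_y(s),\eta_y(s))\rangle$. By (A2), this is at least the variance of $\sqrt{\hat\eta_y(s)}$. By independence, that variance is at least the sum over $j$ of the variances of its conditional means given $\mathbf 1\{s_j=s\}$.

Let $W$ be the contribution to $\hat\eta_y(s)$ of the trials other than $j$, and write $\nu=\nu_y(j)$. Since $\langle W\rangle\le\eta_y(s)$, Jensen's inequality gives

$$\big\langle\sqrt{W+\nu}-\sqrt W\big\rangle\ge\Big\langle\frac\nu{2\sqrt{W+\nu}}\Big\rangle\ge\frac\nu{2\sqrt{\eta_y(s)+\nu}} .$$

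Now keep only the trials with $\nu_y(j)\ge\rho_y$, which carry at least $1/8$ of $\nu_y$. Using $g_j\ge\bar g_y/2-(\sqrt{g_j}-\sqrt{\bar g_y})^2$, we find

$$b_y(s)\ge\sum_j\frac{g_j(s)\,\nu_y(j)^2}{4(\eta_y(s)+\nu_y(j))}\ge\frac{\rho_y}{4(\eta_y(s)+\rho_y)}\Big(\frac{\bar g_y(s)}{16}-d_y(s)\Big).$$

If $\eta_y(s)\le1/2$, then $\bar g_y(s)\ge\eta_y(s)/2$, and hence

$$\min(\rho_y,\eta_y(s))\le256\,b_y(s)+64\,d_y(s).$$

This covers every stimulus except possibly a most probable one, $s_y$. For that one we use $\bar g_y(s_y)\le\sum_{s\ne s_y}\eta_y(s)$. Together with (3) and (C4), this gives

$$\sum_s\int q\min(\rho_y,\bar g_y(s))\,\mathrm dy\le2\int q\sum_{s\ne s_y}\min(\rho_y,\eta_y(s))\,\mathrm dy\le512\,(\beta_K+\ell_K).$$

Substituting into (C5) and (C3), and adding the bound of step 1, proves (7). ∎

## Appendix D.

Theorems 2 and 4(ii) follow from one family of examples. Posteriors spread over many scales were used by Bhatt *et al* (2021) to show that many quantization levels may be needed. The additional point here is that a kernel can follow all the scales with a bounded effective number of bins.

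Take integers $m\ge1$, $J\ge2$ and $\varrho\ge(1+J)^4$, and a number $0<a\le1$. Suppose that $N\ge m\varrho^{J+1}$. The trials are divided into $m$ blocks, each with its own outputs $0,1,\dots,J$. For $i=1,\dots,J$, each block contains:

- a set $T_i$ of $\varrho^i$ trials, which always give output $i$;
- a further $J^2\varrho^i$ trials, which give output $i$ with probability $1/J$ and output 0 otherwise.

This uses at most $\varrho^{J+1}$ trials per block. Any remaining trials join the first block and always give its output 0. In (1), each output $i\ge1$ contributes $2/(1+J)$ and each output 0 contributes at most 1. The effective number of bins is therefore at most $3m$.

Let $f=a\varrho^{-i}$ on each $T_i$, and $f=0$ elsewhere. There are $m+2$ stimuli:

- a rare stimulus, with posterior $f$;
- one stimulus per block, with posterior $1/2$ in that block and 0 outside it;
- a last stimulus, with posterior $1/2-f$.

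*The loss of the kernel.* At output $i$ the mean of $f$ is $a\varrho^{-i}/(1+J)$. The rare stimulus therefore contributes $maJ\ln(1+J)$ to $N\ell_K$. The block stimuli contribute nothing. By (A3), the last stimulus contributes at most $4\sum_jf(j)^2\le maJ$. Thus

$$N\ell_K\le2maJ\ln(1+J). \tag{D1}$$

*The loss of a binning.* Say that a bin *serves* level $i$ of a block if two conditions hold. Its mean posterior for that block's stimulus exceeds $1/4$, and its mean of $f$ lies strictly between $a\varrho^{-i-1/2}$ and $a\varrho^{-i+1/2}$. Each bin serves at most one of the $mJ$ levels.

Consider a trial in a set $T_i$ that no bin serves. If its bin fails the first condition, the trial contributes at least $D(1/2,1/4)>0.09$ to $N\ell_\Pi$. If its bin fails the second, it contributes at least $a\varrho^{-i}(\frac12\ln\varrho-1)$. The second amount is the smaller, because $\varrho\ge81$. Hence every binning satisfies

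$$N\ell_\Pi\ge(mJ-|\Pi|)\,a\,\big(\tfrac12\ln\varrho-1\big). \tag{D2}$$

*Proof of theorem 2.* Put $\Gamma=1+\varepsilon$ and $t=\ln(N/k)/\Gamma$.

If $t<33\ln3$, take for $K$ a binning with $\lfloor k\rfloor$ bins, each of which identifies a different stimulus. Its loss is zero, and any binning with zero loss needs $\lfloor k\rfloor$ bins. Since $\Lambda(t)$ is bounded in this range, (6) follows.

Otherwise, let $J\ge2$ be the largest integer with $11(J+1)\ln(J+1)\le t$, so that $J\ge c_0\Lambda(t)$. Take

$$m=\lfloor k/3\rfloor,\qquad a=1,\qquad\varrho=\lceil(1+J)^{10\Gamma}\rceil .$$

Then $m\varrho^{J+1}\le N$ and $\frac12\ln\varrho-1\ge4\Gamma\ln(1+J)$. By (D1) and (D2), the condition $\mathbb E\ell_\Pi\le\Gamma\ell_K$ forces

$$\mathbb E|\Pi|\ge mJ/2\ge kJ/12. \qquad ∎$$

*Proof of theorem 4(ii).* Take

$$m=1,\qquad a=\frac1{J\ln(1+J)},\qquad\varrho=(1+J)^{4J},$$

with $J$ as large as $\varrho^{J+1}\le N$ allows. For large $N$ this gives $J\ge c_0\sqrt{\Lambda(\ln N)}$. There are three stimuli, and no posterior exceeds $1/2$.

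By (D1), $N\ell_K\le2$. The two frequent stimuli have posteriors of at least $1/4$. By (A3), each contributes at most $\int q\,\kappa_y\,\mathrm dy\le3$ to $N\beta_K$.

At output $i$, the rare stimulus contributes $\langle D(Z,a)\rangle$ to $N\beta_K$, where $Z$ counts its occurrences in $T_i$ and has mean $a$. By (C1), these contributions total at most $Ja\ln(1+1/a)\le2$. So $0<N\mathcal E_K\le10$.

For any binning, (D2) gives $N\ell_\Pi\ge(J-|\Pi|)_+$, and (C2) gives $N\beta_\Pi\ge|\Pi|/2$. Therefore

$$\mathcal E_\Pi\ge\frac J{2N}\ge\frac J{20}\,\mathcal E_K. \qquad ∎$$
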